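# Minimax Rates for Private Linear Regression with Vertically Split Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Organizations often hold different variables on the same individuals and want to fit one regression model while each protects its own records. We study two parties, Alice and Bob, who have separate differential privacy budgets and may interact without restriction. Previously, matching bounds were available for non-interactive protocols and, in some regimes, for two-message protocols. We determine the minimax risk over all interactive protocols up to constant factors. At any fixed noise level, the result covers every sample size, both block dimensions, and all budgets up to one. With a common budget $\varepsilon$, $n$ subjects and $d$ covariates in total, the rate is $\min\{1,d/(n\varepsilon^2)\}$. Unequal budgets produce four regimes for each block. The optimal protocol satisfies pure differential privacy and uses logarithmically many rounds. Its risk is proportional to the noise variance, although neither party can compute a residual. We also prove that every fixed number of rounds can be suboptimal by a power of the dimension.

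**Keywords:** differential privacy, vertical federated learning, linear regression, minimax rate, interactive protocol

## 1 Introduction

Information about one person is now routinely spread over several institutions. Fitting a model to such data without pooling them is the subject of vertical federated learning (Yang et al., 2019) and assisted learning (Xian et al., 2020).

We consider two parties with records on the same $n$ subjects. Alice (A) has a response and $p$ covariates, and Bob (B) has $q$ other covariates. They want to publish the coefficients of the joint linear model. No third party is trusted, so the whole conversation must be differentially private for the records of each side.

*Example 1:* A hospital has outcomes and clinical measurements, and a laboratory has genetic markers for the same patients. The laboratory may work under a much stricter privacy policy than the hospital.

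*Example 2:* A retailer knows what its customers spent, and a publisher knows which advertisements they saw. Both want to estimate the effect of advertising on spending.

Two-party differential privacy was studied by McGregor et al. (2010), who showed that inner products are much harder to compute in this model than with a trusted curator. With a curator, the squared error of regression on $d$ covariates is of order $d/n+d^2/(n\varepsilon)^2$ up to logarithmic factors (Cai et al., 2021). Chakraborty et al. (2025) found optimal rates for the correlation of two scalars held by different parties. The work closest to ours is Auddy et al. (2026), on private vertical linear regression. It gives bounds that match up to logarithmic factors for non-interactive protocols, and it identifies regimes with matching bounds for two-message protocols. This leaves open the minimax risk under unrestricted interaction, and whether a short conversation attains it.

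Two features shape the problem. **1. Unknown dependence between the blocks:** the coefficients depend on a $p\times q$ cross-covariance matrix that neither party can estimate alone. **2. Separate budgets:** the better way to combine two variables depends on which party can afford to reveal more. They lead to the following difficulties.

1. The cross-covariance matrix is too large to estimate at the optimal rate. An iterative method avoids it by exchanging fitted linear effects. However, additive privacy noise must be scaled to the size of those effects, which can be far larger than the residuals.
2. A lower bound has to cover conversations of any length. The usual argument through the trace of the Fisher information can lose a factor as large as the dimension, because the parties may spend both budgets on a single coefficient.

We resolve the problem with three results.

- **(R1) An optimal protocol.** Each party converts its linear effect into a phase. The product of the two phase features estimates the sine of the rescaled residual, which drives a gradient iteration at a decreasing scale.
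- **(R2) A matching lower bound.** It holds for any number of rounds and for approximate privacy. It agrees with (R1) without logarithmic factors.
- **(R3) The need for many rounds.** With $d$ covariates on each side, unrestricted protocols are consistent once $n\varepsilon^2/d\to\infty$. For each fixed $T$, protocols with $T$ rounds have risk bounded away from zero until $n\varepsilon^2$ is at least of order $d^{1+1/T}$.

Section 2 presents the model and the protocol. Section 3 states the lower bounds and relates our methods to earlier ones. Section 4 concludes. All proofs are in the appendices.

## 2 Private Training with Split Covariates

Let $(Y_i,X_i)$, $i=1,\dots,n$, be i.i.d. copies of $(Y,X)$, where $X=(X^A,X^B)\in\mathbb R^p\times\mathbb R^q$, $p\ge0$ and $q\ge1$. Alice's $i$th row is $(Y_i,X_i^A)$ and Bob's is $X_i^B$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_t$ for the $L^t$ norm of a random variable. Fix $\kappa\ge3$. The positive constants $c,C$ depend only on $\kappa$ and may change between occurrences. The noise bound $\sigma\in(0,1]$ is known.

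**Condition 1.** We have $Y=X^\top\beta+e$ with $|\beta|\le1$. The eigenvalues of the unknown matrix $\Sigma=\mathbb E(XX^\top)$ lie in $[1/\kappa,\kappa]$, and $\mathbb E(u^\top X)^4\le3\kappa^2$ for all unit vectors $u$. Given $X$, the error $e$ is symmetric about zero and $\mathbb E(e^2\mid X)\le\sigma^2$.

Our upper bound holds on this whole class. Our lower bounds use only its centered Gaussian members.

A *protocol* proceeds in rounds. In each round, each party sends a finite, possibly empty, binary string. The string may depend on that party's data, its private coins, public coins, and the messages of earlier rounds. The protocol stops after finitely many rounds, as determined by the messages and public coins. These together form the *transcript* $\Pi$, and the estimator $\hat\beta$ is a function of $\Pi$.

Let $\varepsilon_A,\varepsilon_B\in(0,1]$ and $\delta\ge0$. A protocol is *private* if, for $J\in\{A,B\}$,
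$$
\mathbb P(\Pi\in S\mid\mathcal D)\le e^{\varepsilon_J}\,\mathbb P(\Pi\in S\mid\mathcal D')+\delta
$$
for all events $S$ and all datasets $\mathcal D,\mathcal D'$ that differ in one row of party $J$. Define
$$
\mathcal R=\inf\ \sup\ \mathbb E|\hat\beta-\beta|^2 .
$$
The infimum is over private protocols and estimators, and the supremum is over distributions satisfying Condition 1. Let $\mathcal R_T$ be the same quantity for protocols with at most $T$ rounds.

For a block of $d$ covariates, call the party holding it the *owner* $O$ and the other party the *helper* $H$. Put
$$
\phi_1=\frac{d}{n\varepsilon_H^2}+\frac{d^2}{n^2\varepsilon_O^2\varepsilon_H^2},\qquad
\phi_2=\frac{d^2}{n\varepsilon_O^2}+\frac{d^3}{n^2\varepsilon_O^2\varepsilon_H^2},\qquad
\phi(d;\varepsilon_O,\varepsilon_H)=\min\{\phi_1,\phi_2\}.
$$
The minimax rate will be governed by
$$
\Phi=\phi(p;\varepsilon_A,\varepsilon_B)+\phi(q;\varepsilon_B,\varepsilon_A).
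$$

### 2.1 Estimating One Block of the Gradient

Let $b=(b^A,b^B)$ be a public iterate and $s>0$ a public scale. For each subject, draw a public angle $U_i$ uniformly from $[0,2\pi)$. The parties separately compute
$$
f_i^A=\sin\Big(\frac{Y_i-X_i^{A\top}b^A}{s}+U_i\Big),\qquad
f_i^B=\cos\Big(\frac{X_i^{B\top}b^B}{s}+U_i\Big).
$$
The residual is the difference of the two local effects, so
$$
\mathbb E(2f_i^Af_i^B\mid X_i,Y_i)=\sin\{(Y_i-X_i^\top b)/s\}. \tag{1}
$$
Both features lie in $[-1,1]$ however small $s$ is. Thus the cost of protecting them does not grow as the fit improves.

For $t\in[-1,1]$, let $\mathrm{RR}_\varepsilon(t)$ be a random sign with mean $\varepsilon t/3$. Let $\eta\in(0,1)$ be a constant depending only on $\kappa$, fixed in Appendix B, and put $L=1/\eta$. Write $[x]_L$ for the truncation of $x$ to $[-L,L]$. Given a batch of $m$ subjects, the parties estimate the owner's block of the gradient by one of two routes.

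**Route 1.**

*Step 1:* For each subject in the batch, the helper sends $R_i=\mathrm{RR}_{\varepsilon_H}(f_i^H)$.

*Step 2:* The owner defines
$$
F(u)=\frac{6}{m\varepsilon_H}\sum_iR_if_i^O[u^\top X_i^O]_L,\qquad
D(x)=\sup_{|u|=1}\{F(u)-u^\top x\}.
$$
It draws a point of $\mathbb R^d$ with density proportional to $e^{-\lambda D(x)}$, where $\lambda=m\varepsilon_O\varepsilon_H/(24L)$. It rounds the point to $n^{-1}\mathbb Z^d$ and sends the result $\hat g$.

The second route uses Kashin's representation (Kashin, 1977; Lyubarskii and Vershynin, 2010). There is an absolute constant $K$ with the following property. For every $d$, some $d\times2d$ matrix $\Psi$ with $\Psi\Psi^\top=I$ allows every $x\in\mathbb R^d$ to be written as $x=\Psi\alpha(x)$ with $\max_l|\alpha_l(x)|\le K|x|/\sqrt d$. We take $\alpha(x)$ to be the shortest such vector. Let $\bar X_i$ be the projection of $X_i^O$ onto the ball of radius $L\sqrt d$.

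**Route 2.** Form $2d$ disjoint groups of $m'=\lfloor m/(2d)\rfloor$ subjects.

*Step 1:* For each subject $i$ in group $l$, the owner sends $R_i=\mathrm{RR}_{\varepsilon_O}\{f_i^O\alpha_l(\bar X_i)/(KL)\}$.

*Step 2:* For each $l$, the helper sums $R_if_i^H$ over group $l$ and adds independent Laplace noise of scale $2/\varepsilon_H$. It sends the nearest integer $S_l$. Both parties set $\hat g=6KL\,\Psi S/(m'\varepsilon_O)$.

A block uses Route 1 if $\phi_1\le\phi_2$ and Route 2 otherwise. An empty block is skipped.

### 2.2 Training Algorithm

Put $\rho=1-1/(4\kappa^2)$, and let $M$ be the smallest positive integer with $\rho^{M-1}\le\sigma\sqrt\Phi$. Start from $b_0=0$. For $j=0,\dots,M-1$, the parties do the following.

1. Set $s_j=\max\{\rho^j,\sigma\}/\eta$, and take two unused batches, each of size
$$
m_j=\Big\lfloor\frac{n}{8\min\{M,(M-j)^2\}}\Big\rfloor .
$$
2. Apply Section 2.1 at $(b_j,s_j)$, using one batch for each block. Stack the two outputs into $\hat g_j\in\mathbb R^{p+q}$.
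3. Let $b_{j+1}$ be the projection of $b_j+s_j\hat g_j/\kappa$ onto the unit ball.

The output is $\hat\beta=b_M$.

**Theorem 1.** *Assume Condition 1 and $\Phi\log^4(2/\sigma)\le c$. The protocol is private with $\delta=0$, uses at most $C\log\{1/(\sigma^2\Phi)\}$ rounds, and satisfies*
$$
\mathbb E|\hat\beta-\beta|^2\le C\sigma^2\Phi .
$$

We do not claim that Step 2 of Route 1 runs in polynomial time. When $\delta>0$, it can be replaced by an average with Gaussian noise. This multiplies the second term of $\phi_1$ by a factor of order $\log(2/\delta)$; see the remark after Lemma 2.

## 3 Minimax Optimality

The lower bounds allow approximate privacy with polynomially small $\delta$.

**Condition 2.** $\delta\le\{\min(\varepsilon_A,\varepsilon_B)/(p+q)\}^6$.

### 3.1 Unrestricted Interaction

**Theorem 2.** *Under Condition 2, $\mathcal R\ge c\,\sigma^2\min\{1,\Phi\}$.*

Theorems 1 and 2, together with the trivial estimator $\hat\beta=0$, give the rate.

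**Corollary 1.** *Assume Condition 2.*

1. *For each fixed $\sigma$, we have $\mathcal R\asymp\min\{1,\Phi\}$ uniformly in $n,p,q,\varepsilon_A,\varepsilon_B$ and $\delta$.*
2. *If $\Phi\log^4(2/\sigma)\le c$, then $\mathcal R\asymp\sigma^2\Phi$, with constants that do not depend on $\sigma$.*

When $\varepsilon_A=\varepsilon_B=\varepsilon$, the first rate is $\min\{1,(p+q)/(n\varepsilon^2)\}$. In general, write $k_O=n\varepsilon_O^2$ and $k_H=n\varepsilon_H^2$. A block of dimension $d$ contributes the following order to $\Phi$.

| Budgets | Order of $\phi$ |
|---|---|
| $k_O\le d$ | $d^2/(k_Ok_H)$ |
| $d\le k_O\le d\max\{k_H,d\}$ | $d/k_H$ |
| $k_H\ge d$ and $k_O\ge dk_H$ | $d^2/k_O$ |
| $k_H\le d$ and $k_O\ge d^2$ | $d^3/(k_Ok_H)$ |

The rate is symmetric in the two parties even though only Alice has the response. A single covariate held by Bob is enough to impose the full cost on Alice's coefficients.

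### 3.2 A Limited Number of Rounds

**Theorem 3.** *Assume Condition 2, and let $d=\min\{p,q\}\ge1$ and $k=n\max\{\varepsilon_A^2,\varepsilon_B^2\}$. If $T\ge1$ satisfies*
$$
(1+CTk/d)^T\le d/(CT),
$$
*then $\mathcal R_T\ge\sigma^2\,64^{-T}/32$.*

**Corollary 2.** *Assume Condition 2. Let $p=q=d$, $\sigma=1$, $\varepsilon_A=\varepsilon_B=\varepsilon$, and $\nu=n\varepsilon^2/d$.*

1. *For each fixed $T$ there is $c_T>0$ such that, for large $d$ and $1\le\nu\le c_Td^{1/T}$, we have $\mathcal R_T\ge64^{-T}/32$, whereas $\mathcal R\asymp1/\nu$.*
2. *If $\nu\to\infty$ and $\log\nu=o(\sqrt{\log d})$, the least number of rounds that achieves risk $O(1/\nu)$ is of order $\log\nu$.*

Part 1 is immediate. For part 2, Theorem 1 gives sufficiency. For necessity, apply Theorem 3 with $T=\lfloor(\log\nu)/10\rfloor$. Its hypothesis holds because $\log^2\nu=o(\log d)$, and it gives $\mathcal R_T\ge\nu^{-1/2}/32$.

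### 3.3 Relation to Earlier Results and Methods

The non-interactive and two-message protocol classes studied by Auddy et al. (2026) use at most two rounds. Under Condition 1, Corollary 2 shows that the best such protocol can have a risk larger than $\mathcal R$ by a factor of order $\sqrt d$. The unrestricted rate therefore cannot be obtained by sharpening the analysis of those classes.

Fitting a joint model by repeatedly exchanging each party's linear effect, with logarithmically many rounds, appears in assisted learning (Xian et al., 2020; Zhang et al., 2024). There the effects are sent without noise. Both of our routes follow the pattern of randomized response (Warner, 1965) and then a noisy aggregate, as in the inner product protocol of McGregor et al. (2010). Route 1 uses the exponential mechanism (McSherry and Talwar, 2007) with a directional score of the kind used by Liu et al. (2022). Route 2 uses Kashin's representation as in Chen et al. (2020). Identity (1) is the random phase identity of Rahimi and Recht (2007). Trigonometric scores for regression were studied by Chambers and Heathcote (1981), and periodic encodings at several scales were used for local privacy by Joseph et al. (2019).

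The proof of Theorem 2 starts from the identity behind the van Trees inequality (Gill and Levit, 1995). It then integrates by parts a second time, in the manner of Price (1958). The new step is to apply this to the posterior mean of an observer who also sees noisy copies of the design, the parameter and the errors. Controlling a posterior through a noisy copy is familiar from stochastic localization (El Alaoui and Montanari, 2022). Theorem 3 is a Gaussian version of pointer chasing (Nisan and Wigderson, 1993). It combines a comparison with independent inputs, as in Hadar et al. (2019), with a recursion for overlaps similar to that of Simchowitz et al. (2018).

## 4 Concluding Remarks

We have found the minimax risk of two-party private linear regression under unrestricted interaction. We have also shown that no fixed number of rounds attains it.

Several questions remain. When $\sigma\to0$, our bounds need not match if $\Phi$ exceeds a constant multiple of $\log^{-4}(2/\sigma)$. We have not tracked the dependence on $\kappa$ or treated budgets larger than one. The exact order of $\mathcal R_T$ for each $T$ is also undetermined, as is the rate for three or more parties.

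## Appendix A. Organization of the Appendices

Appendix B proves Theorem 1. Appendix C records two properties of private protocols. Appendices D and E use them to prove Theorems 2 and 3.

## Appendix B. Proof of Theorem 1

We first bound the bias and the random error of one exchange. We then analyze the iteration and verify privacy.

### B.1 One exchange

Fix $b$ and $s$. Put $\Delta=\beta-b$, $z=X^\top\Delta/s$, and $g=\mathbb E(X^Oz)$. Thus $g$ is the owner's block of $\Sigma\Delta/s$. In this subsection, $C$ does not depend on $\eta$, whereas $C_\eta$ may.

**Lemma 1 (Bias of the truncated score).** *Suppose $\max\{|\Delta|,\sigma\}\le\eta s$. Let $u$ be a unit vector, and let $\tilde x$ be either $[u^\top X^O]_L$ or $u^\top\bar X$. Then*
$$
|\mathbb E(2f^Af^B\tilde x)-u^\top g|\le C\eta|\Delta|/s .
$$

*Proof.* By (1) and the symmetry of $e$,
$$
Q:=\mathbb E(2f^Af^B\mid X)=\mathbb E\{\cos(e/s)\mid X\}\sin z .
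$$
The first factor lies in $[1-\eta^2/2,1]$. Hence $|Q|\le|z|$ and $|Q-z|\le\eta^2|z|+z^2$. Since $\|z\|_4\le C|\Delta|/s\le C\eta$, we obtain $\|Q-z\|_2\le C\eta|\Delta|/s$.

Let $x=u^\top X^O$. In the first case $|\tilde x-x|\le x^2/L$. In the second, $|\tilde x-x|\le|x||X^O|/(L\sqrt d)$. Condition 1 gives $\mathbb E|X^O|^4\le3\kappa^2d^2$, so $\|\tilde x-x\|_2\le C\eta$ in both cases. The result follows from
$$
|\mathbb E(\tilde xQ)-\mathbb E(xz)|\le\|\tilde x-x\|_2\|Q\|_2+\|x\|_2\|Q-z\|_2 .\qquad\blacksquare
$$

**Lemma 2 (Accuracy of the two routes).** *Run Route $a\in\{1,2\}$ on $m\le n$ subjects, where $m\ge2d$ if $a=2$. There is a random variable $W\ge0$ with*
$$
\|W\|_t\le C_\eta\,t\,(n/m)\sqrt{\phi_a}\qquad(t\ge2)
$$
*such that $|\hat g-g|\le C\eta|\Delta|/s+W$ whenever $\max\{|\Delta|,\sigma\}\le\eta s$.*

*Proof.* For Route 1, let $W_0=\sup_{|u|=1}|F(u)-\mathbb EF(u)|$. The maps $x\mapsto R_if_i^O[x]_L$ are 1-Lipschitz and vanish at zero. Symmetrization and contraction therefore give $\mathbb EW_0\le C\sqrt{d/m}/\varepsilon_H$. Replacing one summand changes $W_0$ by at most $12L/(m\varepsilon_H)$. The bounded differences inequality then gives
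$$
\|W_0\|_t\le C(\sqrt d+L\sqrt t)/(\varepsilon_H\sqrt m).
$$
These three standard inequalities can be found in Boucheron et al. (2013).

Put $E=\sup_{|u|=1}|F(u)-u^\top g|$. For every $x$ we have $\big|D(x)-|x-g|\big|\le E$. Thus the unrounded draw $\tilde g$ satisfies
$$
\mathbb E\big(e^{\lambda|\tilde g-g|/2}\mid F\big)\le e^{2\lambda E}\,\frac{\int e^{-\lambda|x|/2}dx}{\int e^{-\lambda|x|}dx}=e^{2\lambda E}2^d .
$$
By Markov's inequality, $W_1=(|\tilde g-g|-4E)_+$ has $\|W_1\|_t\le C(d+t)/\lambda$. Under its hypothesis, Lemma 1 gives $E\le C\eta|\Delta|/s+W_0$. We may therefore take $W=4W_0+W_1+\sqrt d/n$.

For Route 2, let $\bar S_l$ be the expected sum in group $l$. Then
$$
\frac{6KL}{m'\varepsilon_O}\Psi\bar S=\mathbb E(2f^Af^B\bar X),
$$
and Lemma 1 bounds the distance from this vector to $g$. Take $W=6KL|S-\bar S|/(m'\varepsilon_O)$. The summands are independent and bounded by one, so $\|S_l-\bar S_l\|_t\le C(\sqrt{tm'}+t/\varepsilon_H)$. Minkowski's inequality gives
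$$
\|W\|_t\le C_\eta t\sqrt d\,\Big(\frac1{\varepsilon_O\sqrt{m'}}+\frac1{m'\varepsilon_O\varepsilon_H}\Big).
$$
Since $m'\ge m/(4d)$, this is the required bound. $\blacksquare$

*Remark.* For $0<\delta<1$, the owner in Route 1 may instead release $6(m\varepsilon_H)^{-1}\sum_iR_if_i^O\bar X_i$ through the Gaussian mechanism (Dwork and Roth, 2014), rounded as before. The Euclidean sensitivity is $12L\sqrt d/(m\varepsilon_H)$, and Lemma 1 bounds the bias. The sampling error has $L^t$ norm at most $C_\eta\sqrt{td/m}/\varepsilon_H$. The added noise has $L^t$ norm at most $C_\eta d\sqrt{t\log(2/\delta)}/(m\varepsilon_O\varepsilon_H)$. Hence Lemma 2 holds with the modification of $\phi_1$ stated after Theorem 1.

### B.2 Convergence of the iterates

We have $M\le C\log\{1/(\sigma^2\Phi)\}$, and each iteration takes at most four rounds. Moreover,
$$
M^4\Phi\le C\Phi\{\log^4(2/\sigma)+\log^4(1/\Phi)\}.
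$$
By decreasing $c$ in Theorem 1, we can make $M^4\Phi$ smaller than any prescribed constant.

The batches use at most $(n/4)(1+\pi^2/6)<n$ subjects. We have $\Phi\ge1/n$, and $\Phi\ge d^2/n$ if a block of dimension $d$ uses Route 2. Thus $M^4\Phi\le1/16$ ensures that every batch is large enough for Lemma 2. It also ensures $n/m_j\le16\min\{M,(M-j)^2\}$.

Let $\Delta_j=\beta-b_j$ and $\rho_0=1-1/(2\kappa^2)$. The matrix $I-\Sigma/\kappa$ has operator norm at most $1-\kappa^{-2}$, and projection does not increase the distance to $\beta$. Apply Lemma 2 to both blocks conditionally on the past, and fix $\eta$ small enough in terms of $\kappa$. We obtain
$$
|\Delta_{j+1}|\le\rho_0|\Delta_j|+s_jW_j\qquad\text{whenever }|\Delta_j|\le\eta s_j, \tag{2}
$$
where
$$
\|W_j\|_t\le Ct\min\{M,(M-j)^2\}\sqrt\Phi\qquad(t\ge2). \tag{3}
$$

Let $\mathcal E$ be the event that $W_j\le(\rho-\rho_0)\eta$ for all $j$. Apply Markov's inequality to (3) with $t=2M$. When $M^4\Phi$ is small enough,
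$$
\mathbb P(\mathcal E^c)\le Me^{-2M}\le\rho^{2M}\le\sigma^2\Phi .
$$
We have $|\Delta_0|\le\eta s_0$ and $\rho s_j\le s_{j+1}$. On $\mathcal E$, induction using (2) therefore gives $|\Delta_j|\le\eta s_j$ for every $j$. Consequently,
$$
|\Delta_M|\le\rho_0^M+\sum_{j<M}\rho_0^{M-1-j}s_jW_j\qquad\text{on }\mathcal E .
$$
Since $\rho^{M-1}\le\sigma\sqrt\Phi\le\sigma$, the coefficient of $W_j$ is at most $(2\sigma/\eta)(\rho_0/\rho)^{M-1-j}$. By (3),
$$
\big\||\Delta_M|\mathbf 1_{\mathcal E}\big\|_2\le\sigma\sqrt\Phi+C\sigma\sqrt\Phi\sum_{l\ge1}l^2(\rho_0/\rho)^{l-1}\le C\sigma\sqrt\Phi .
$$
On $\mathcal E^c$ we use $|\Delta_M|\le2$. This proves the risk bound.

### B.3 Privacy

The iterates are functions of earlier messages. Given those messages, a row of either party enters at most one release. If that release is a random sign, its probabilities change by a factor of at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$.

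In Step 2 of Route 1, changing a row changes $D$ uniformly by at most $12L/(m\varepsilon_H)$. The normalized density then changes by a factor of at most $e^{\varepsilon_O}$. In Step 2 of Route 2, one sum changes by at most $2$, so the density changes by a factor of at most $e^{\varepsilon_H}$. Rounding preserves these bounds. All other factors in the probability of a transcript are unchanged, which proves privacy with $\delta=0$. $\blacksquare$

## Appendix C. Two Properties of Private Protocols

The statements here apply to protocols whose rows take values in arbitrary spaces. Fix the public coins. The probability of a message sequence $\pi$ is the product of the conditional probabilities of its messages. Grouping these by sender gives
$$
\mathbb P(\pi\mid\text{data})=a_\pi(\text{data of one party})\;b_\pi(\text{data of the other party}), \tag{4}
$$
with $a_\pi,b_\pi\in[0,1]$. We suppress the public coins in this notation.

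**Lemma 3 (Posterior mean of row-wise noise).** *Consider a private protocol under Condition 2. Let $G$ be an $n\times r$ standard Gaussian matrix with $r\le p+q$, independent of a random element $\Lambda$. Suppose that the $i$th row of one party, whose budget is $\varepsilon$, is a function of $(\Lambda,G_i)$. Suppose also that the other party's data are a function of $\Lambda$. Then the rows of $N=\mathbb E(G\mid\Lambda,\Pi)$ satisfy*
$$
\mathbb E(|N_i|-\varepsilon)_+^2\le C\varepsilon^2/(p+q).
$$
*In particular, $\mathbb E\|N\|_F^2\le Cn\varepsilon^2$.*

*Proof.* Condition on $\Lambda$. Let $P$ be the joint law of $(G_i,\Pi)$ and $P'$ the product of its marginals. Averaging the privacy inequality over the other rows and over a replacement for $G_i$ gives
$$
P(S)\le e^\varepsilon P'(S)+\delta,\qquad P'(S)\le e^\varepsilon P(S)+\delta
$$
for every event $S$.

Let $\mathcal A=\{|N_i|>\varepsilon\}$. Put $u=N_i/|N_i|$ on $\mathcal A$ and $u=0$ elsewhere. For $t>0$, define $F_\pm=\min\{(\pm u^\top G_i)_+,t\}$. Under $P'$, these two variables have the same mean, which is at most $P(\mathcal A)/\sqrt{2\pi}$. Also, $u^\top G_i\le F_+-F_-+|G_i|^2/t$. Integrating the two event inequalities over the level sets of $F_\pm$ gives
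$$
\mathbb E(|N_i|\mathbf 1_{\mathcal A})=\mathbb E(u^\top G_i)\le\frac{e^\varepsilon-e^{-\varepsilon}}{\sqrt{2\pi}}P(\mathcal A)+2\delta t+\frac rt .
$$
The first coefficient is at most $\varepsilon$. Optimizing over $t$ shows that $V=(|N_i|-\varepsilon)_+$ has $\mathbb EV\le3\sqrt{\delta r}$. Jensen's inequality gives $\mathbb EV^4\le3r^2$. Hence
$$
\mathbb EV^2\le(\mathbb EV)^{2/3}(\mathbb EV^4)^{1/3}\le Cr\delta^{1/3},
$$
and Condition 2 completes the proof. $\blacksquare$

## Appendix D. Proof of Theorem 2

We first prove a lower bound for an auxiliary problem in which one party holds vectors and the other holds scalars. We then embed that problem in each block of the regression model.

### D.1 An auxiliary problem

Let $1\le d\le p+q$, and let $\theta\in\mathbb R^d$ with $|\theta|\le1$. Let $Z,G\in\mathbb R^{n\times d}$ and $\xi,\zeta\in\mathbb R^n$ be independent standard Gaussian arrays. The owner holds $Z+G$, and the helper holds
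$$
v=Z\theta+\xi+\sqrt\tau\,\zeta,\qquad\tau=2-|\theta|^2 .
$$

**Proposition 1.** *Under Condition 2, every private protocol and estimator for this problem satisfy*
$$
\sup_{|\theta|\le1}\mathbb E|\hat\theta-\theta|^2\ge c\min\{1,\phi(d;\varepsilon_O,\varepsilon_H)\}.
$$

We prepare for the proof as follows. Fix $r\in(0,1]$ and put $w=r/\sqrt d$. Give the coordinates of $\theta$ independent priors with density $w^{-1}\cos^2\{\pi x/(2w)\}$ on $[-w,w]$. Then $|\theta|\le r$, and each coordinate has prior Fisher information $\pi^2/w^2$. Write $\varpi$ for the joint prior density.

Let $\tilde\theta=\theta+wg_0$, where $g_0$ is an independent standard Gaussian vector. Define
$$
\mathcal O=(\Pi,Z,\xi,\tilde\theta),\qquad\bar\theta=\mathbb E(\theta\mid\mathcal O).
$$
In (4), let $a_\pi$ be the helper's factor and $b_\pi$ the owner's. Smooth them by setting
$$
h_\pi(x,\tau)=\mathbb E_\zeta\,a_\pi(x+\sqrt\tau\zeta),\qquad B_\pi(Z)=\mathbb E_G\,b_\pi(Z+G).
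$$
For message sequences of positive probability, these functions are positive and smooth. They have bounded derivatives for $\tau\in[1,2]$, and $\partial_\tau h_\pi=\tfrac12\operatorname{tr}\nabla_x^2h_\pi$. Put
$$
\mu=\nabla_x\log h_\Pi(Z\theta+\xi,\tau)\in\mathbb R^n,\qquad N=\nabla\log B_\Pi(Z)\in\mathbb R^{n\times d}.
$$
By (4) and differentiation of the Gaussian kernel,
$$
\mu=\mathbb E(\zeta/\sqrt\tau\mid\theta,\mathcal O,G),\qquad N=\mathbb E(G\mid\theta,\mathcal O,\zeta). \tag{5}
$$
Lemma 3 therefore yields
$$
\mathbb E|\mu|^2\le Ck_H,\qquad\mathbb E\|N\|_F^2\le Ck_O . \tag{6}
$$
We will use the fact that $N$ is a function of $(\Pi,Z)$ alone.

**Lemma 4 (Two integrations by parts).** *Let $S_0=\nabla\log\varpi(\theta)+(\tilde\theta-\theta)/w^2$. Let $\check\theta$ be either a bounded function of $\Pi$ or the posterior mean $\bar\theta$. Then*
$$
d=\mathbb E\langle\check\theta-\theta,S_0\rangle+\mathbb E\langle N(\check\theta-\theta),\mu\rangle+\Gamma . \tag{7}
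$$
*In the first case $\Gamma=0$. In the second case $|\Gamma|\le2r^2\,\mathbb E|\mu|^2$.*

*Proof.* Let $\gamma$ denote standard Gaussian densities. Given the public coins, the joint density of $(\theta,\tilde\theta,Z,\xi,\pi)$ is
$$
\varpi(\theta)\,w^{-d}\gamma\{(\tilde\theta-\theta)/w\}\,\gamma(Z)\,\gamma(\xi)\,B_\pi(Z)\,h_\pi(Z\theta+\xi,2-|\theta|^2). \tag{8}
$$
It vanishes on the boundary of the prior's support. Its logarithmic gradient in $\theta$ is $S_0+Z^\top\mu-Q\theta$, where $Q=\operatorname{tr}\nabla_x^2h_\pi/h_\pi$. Integration by parts in $\theta$ gives
$$
d=\mathbb E\langle\check\theta-\theta,\ S_0+Z^\top\mu-Q\theta\rangle .
$$
Next integrate by parts in each $Z_{ij}$, using $Z_{ij}\gamma(Z)=-\partial\gamma(Z)/\partial Z_{ij}$. The derivative falls on $B_\pi\,(\check\theta_j-\theta_j)\,\partial_ih_\pi$, so
$$
\mathbb E\langle\check\theta-\theta,Z^\top\mu\rangle=\mathbb E\langle N(\check\theta-\theta),\mu\rangle+\mathbb E\{Q\langle\check\theta-\theta,\theta\rangle\}+\Gamma,\qquad
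\Gamma=\mathbb E\sum_{i,j}\mu_i\frac{\partial\check\theta_j}{\partial Z_{ij}} .
$$
The terms containing $Q$ cancel, which gives (7). If $\check\theta$ depends only on $\Pi$, then $\Gamma=0$.

For the posterior mean, differentiation of (8) gives
$$
\partial\bar\theta_j/\partial Z_{ij}=\mathbb E\{(\theta_j-\bar\theta_j)\theta_j\mu_i\mid\mathcal O\}.
$$
With $\bar\mu=\mathbb E(\mu\mid\mathcal O)$, it follows that $\Gamma=\mathbb E\{\langle\theta-\bar\theta,\theta\rangle\langle\mu,\bar\mu\rangle\}$. Its absolute value is at most $2r^2\,\mathbb E|\mu|^2$.

All the terms above are absolutely integrable. Indeed, $\theta$ and $\check\theta$ are bounded, while $S_0,Z,\mu,N$ are square integrable, and $Q$ is a conditional expectation of $(|\zeta|^2-n)/\tau$. This justifies both integrations by parts and the summation over $\pi$. $\blacksquare$

**Lemma 5 (Use of the noisy copies).** *We have*
$$
\mathbb E\langle N(\bar\theta-\theta),\mu\rangle\le Cr\sqrt{k_O}\,\min\{\sqrt{k_H/d},\,1\}.
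$$

*Proof.* Both $N$ and $\tilde\theta$ are functions of $\mathcal O$. The conditional mean minimizes squared error, and $g_0$ is independent of $N$. Hence
$$
\mathbb E|N(\bar\theta-\theta)|^2\le\mathbb E|N(\tilde\theta-\theta)|^2=w^2\,\mathbb E\|N\|_F^2 .
$$
The Cauchy–Schwarz inequality and (6) give the first bound.

For the second bound, put $\chi=\zeta/\sqrt\tau-\xi$. Given $\theta$, this Gaussian vector is uncorrelated with $\xi+\sqrt\tau\zeta$. It is therefore independent of $(Z,\Pi)$ given $\theta$, and its covariance is at most $2I$. Thus $\mathbb E|N^\top\chi|^2\le2\,\mathbb E\|N\|_F^2$.

By (5), we may replace $\mu$ by $\zeta/\sqrt\tau$ in the expectation to be bounded. We may then subtract $\xi$, because $N^\top\xi$ is a function of $\mathcal O$ and $\mathbb E(\bar\theta-\theta\mid\mathcal O)=0$. Therefore
$$
\mathbb E\langle N(\bar\theta-\theta),\mu\rangle=\mathbb E\langle\bar\theta-\theta,N^\top\chi\rangle\le Cr\sqrt{k_O}.\qquad\blacksquare
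$$

*Proof of Proposition 1.* Projecting $\hat\theta$ onto the ball of radius $r$ does not increase its Bayes risk, so assume $|\hat\theta|\le r$. Suppose that this risk is at most $r^2/44$. The same then holds for $\bar\theta$. Since
$$
\mathbb E|S_0|^2=(\pi^2+1)d/w^2\le11d^2/r^2,
$$
the first term on the right of (7) is at most $d/2$ for both estimators.

Applying (7) to $\hat\theta$ and using (6) gives $d/2\le Cr\sqrt{k_Ok_H}$. Applying it to $\bar\theta$ and using Lemma 5 gives
$$
d/2\le Cr^2k_H+Cr\sqrt{k_O}\,\min\{\sqrt{k_H/d},\,1\}.
$$
These two inequalities imply, respectively,
$$
r^2\ge\frac{c\,d^2}{k_Ok_H},\qquad r^2\ge c\min\Big\{\frac d{k_H},\ \frac{d^2}{k_O}+\frac{d^3}{k_Ok_H}\Big\}.
$$
Adding them gives $r^2\ge c_0\phi$ for a constant $c_0>0$. Now choose $r^2=\min\{1,c_0\phi/2\}$. The last inequality then fails, so the Bayes risk must exceed $r^2/44$. $\blacksquare$

### D.2 Embedding in the regression model

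In both embeddings, the covariates not specified below are independent standard Gaussians generated from public coins. Each regression row is built from public coins and the same party's corresponding auxiliary row. A private regression protocol therefore gives a private auxiliary protocol with the same budgets. We describe one subject and omit the index $i$.

*Bob's block.* Let Bob be the owner, take $d=q$, and set $X^B=Z+G$ and $Y=\sigma v/2$. The variables are jointly Gaussian, the eigenvalues of $\Sigma$ lie in $[1,2]$, and $\operatorname{Var}(Y)=3\sigma^2/4$. The coefficients are $\beta^A=0$ and $\beta^B=\sigma\theta/4$. Thus Condition 1 holds, and Proposition 1 gives
$$
\mathcal R\ge c\sigma^2\min\{1,\phi(q;\varepsilon_B,\varepsilon_A)\}.
$$

*Alice's block.* Suppose $p\ge1$, let Alice be the owner, and take $d=p$. Draw a public standard Gaussian $\omega$ for each subject, and set
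$$
X^A=Z+G,\qquad Y=\omega/2,\qquad X^B_1=\omega+\sigma v/2,
$$
where $X_1^B$ is Bob's first covariate. The covariance between $X^A$ and $X_1^B$ is $\sigma\theta/2$, so the eigenvalues of $\Sigma$ lie in $[1/2,5/2]$.

Write $v=\theta^\top X^A/2+v'$, where $v'$ is independent of $X^A$ and has variance at most $3$. Put $t=\{1+\sigma^2\operatorname{Var}(v')/4\}^{-1}\in[4/7,1]$. Gaussian conditioning gives
$$
\mathbb E(Y\mid X)=\frac t2\Big(X_1^B-\frac\sigma4\theta^\top X^A\Big),\qquad\operatorname{Var}(Y\mid X)=\frac{1-t}4\le\sigma^2 .
$$
Hence Condition 1 holds, $\beta_1^B\in[1/4,1/2]$, $|\beta^A|\le1/8$, and $\theta=-4\beta^A/(\sigma\beta_1^B)$.

Define $\hat\theta$ from $\hat\beta$ by the same formula, after truncating $\hat\beta_1^B$ to $[1/4,1/2]$. Then $|\hat\theta-\theta|\le24|\hat\beta-\beta|/\sigma$. Proposition 1 gives
$$
\mathcal R\ge c\sigma^2\min\{1,\phi(p;\varepsilon_A,\varepsilon_B)\}.
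$$
Averaging the bounds for the two blocks proves Theorem 2. $\blacksquare$

## Appendix E. Proof of Theorem 3

We construct a chain of hidden directions that alternates between the parties. We then show that information about directions far along the chain grows by a controlled factor per round. The last direction remains unknown after $T$ rounds, although it carries a non-negligible coefficient.

### E.1 A chain of hidden directions

Put $\ell=T+1$ and $m=\lfloor d/\ell\rfloor$. With $C$ large enough, the hypothesis implies $d\ge\ell$, so $m\ge d/(4T)$. Let $u_1,\dots,u_\ell$ be independent and uniform on the unit sphere of $\mathbb R^m$. Independently, take standard Gaussian vectors $W_1,\dots,W_{\ell+1}\in\mathbb R^n$ and standard Gaussian matrices $E_t,G_t\in\mathbb R^{n\times m}$. Define
$$
Z_t=\tfrac12(W_t+W_{t+1})u_t^\top+E_t\big(I-\tfrac12u_tu_t^\top\big)^{1/2},\qquad t=1,\dots,\ell .
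$$
The response vector is $\sigma W_1$. The $t$th group of covariates is $Z_t+G_t$. It belongs to Bob when $t$ is odd and to Alice when $t$ is even. Any remaining covariates are standard Gaussians generated from public coins.

Given the directions, each $Z_t$ is standard Gaussian. The response and groups belonging to one party involve disjoint sets of the $W_t$. Thus each party's variables, taken alone, are independent of the directions.

The covariance of the groups has diagonal blocks $2I$ and neighboring blocks $u_tu_{t+1}^\top/4$. Its eigenvalues lie in $[3/2,5/2]$. The covariance with the response is $\sigma u_1/2$ in the first group and zero elsewhere. Hence $|\beta|\le1$, and Condition 1 holds.

The coefficient of group $t$ is $c_tu_t$, where $(c_1,\dots,c_\ell)^\top=A^{-1}(\sigma/2,0,\dots,0)^\top$. Here $A$ is tridiagonal with diagonal entries $2$ and off-diagonal entries $1/4$. Cramer's rule and Hadamard's bound $\det A\le2^\ell$ give
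$$
|c_\ell|=\frac\sigma2\cdot\frac{4^{-T}}{\det A}\ge\frac{\sigma\,8^{-T}}4 . \tag{9}
$$

### E.2 Growth of information

Write $I(\cdot\,;\cdot)$ for mutual information in nats.

**Lemma 6 (Alignment with a hidden direction).** *Let $u$ be uniform on the unit sphere of $\mathbb R^m$, and let $V$ be a random matrix with $m$ columns and $\|V\|_F\le1$. Then*
$$
\mathbb E|Vu|^2\le4\{1+I(u;V)\}/m .
$$

*Proof.* For a fixed unit vector $x$, the even moments of $\sqrt m\,x^\top u$ are at most those of a standard Gaussian. Hence $\mathbb E\exp\{m(x^\top u)^2/4\}\le\sqrt2$. The singular value decomposition and convexity give $\mathbb E\exp(m|Vu|^2/4)\le\sqrt2$ for each fixed $V$. The variational formula for relative entropy, applied to the joint and product laws of $(u,V)$, now gives $(m/4)\,\mathbb E|Vu|^2\le I(u;V)+\log\sqrt2$. $\blacksquare$

Let $\Pi_s$ be the transcript after $s$ rounds, including the public coins. Let $\mathcal D_t$ collect all pairs $(Z_j,G_j)$ of the party that owns group $t$, together with the response if that party is Alice. Put
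$$
\mathcal I_s(t)=I(u_t;\mathcal D_t,\Pi_s).
$$
Then $\mathcal I_0(t)=0$ for every $t$.

**Lemma 7 (One round).** *For $s\ge1$ and $2\le t\le\ell$,*
$$
\mathcal I_s(t)\le\frac{Ck}m\Big\{1+\max_{j\le\ell,\ |j-t|\le1}\mathcal I_{s-1}(j)\Big\}.
$$

*Proof.* Apply (4) to the first $s$ rounds. For each party, average its factor over all its matrices $G_j$. Let $N_j$ be the logarithmic gradient in $Z_j$ of the averaged factor of the owner of group $j$. As in (5), $N_j$ is the posterior mean of $G_j$ given $\Pi_s$ and all variables of the construction except that party's $G$ matrices.

We first bound $\mathbb E|N_ju_j|^2$. A party's factor does not involve the other party's message in round $s$. Thus $N_j$ is a function of $\mathcal D_j$, $\Pi_{s-1}$, and the owner's own message in round $s$. That message is generated from $(\mathcal D_j,\Pi_{s-1})$, so data processing gives $I(u_j;N_j)\le\mathcal I_{s-1}(j)$.

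Let $\bar N_j$ be obtained by projecting each row of $N_j$ onto the ball of radius $\varepsilon$, the owner's budget. Then $\|\bar N_j\|_F^2\le k$. Lemma 3, applied to all of the owner's $G$ matrices side by side, gives $\mathbb E\|N_j-\bar N_j\|_F^2\le Ck/m$. By Lemma 6,
$$
\mathbb E|N_ju_j|^2\le\frac{Ck}m\{1+\mathcal I_{s-1}(j)\}. \tag{10}
$$

We next bound $\mathcal I_s(t)$ by these quantities. Put $W=(W_t,W_{t+1})$. Let $\Lambda$ consist of all directions, all other vectors $W_j$, and the public coins. Let $\Lambda^-$ be $\Lambda$ without $u_t$. Given $(\Lambda,W)$, the two parties' variables are independent. In (4), let $b_\pi$ be the factor of the owner of group $t$ and $a_\pi$ the other factor. Define
$$
h_\pi(W)=\mathbb E(a_\pi\mid\Lambda,W),\qquad g_\pi(W)=\mathbb E(b_\pi\mid\Lambda,W),\qquad\bar h_\pi=\mathbb E(a_\pi\mid\Lambda).
$$
The numbers $b_\pi\bar h_\pi$ form a probability distribution on message sequences. It is the distribution obtained when the other party's data are redrawn independently given $\Lambda$. It depends only on $(\mathcal D_t,\Lambda^-)$.

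Moreover, $u_t$ is independent of $(\mathcal D_t,\Lambda^-)$. To see this, note that given $\Lambda$, the matrix $Z_t$ is standard Gaussian and independent of the rest of $\mathcal D_t$. Using $b_\pi\bar h_\pi$ as a reference distribution, and then convexity of relative entropy, we get
$$
\mathcal I_s(t)\le I(u_t;\Pi_s\mid\mathcal D_t,\Lambda^-)\le\mathbb E\log\frac{h_{\Pi_s}(W)}{\bar h_{\Pi_s}} . \tag{11}
$$

Given $(\Lambda,\pi)$, the vector $W$ has a density $f\propto h_\pi g_\pi$ with respect to the standard Gaussian measure $\gamma$. The function $h_\pi/\bar h_\pi$ is another such density. Gibbs' inequality and the Gaussian logarithmic Sobolev inequality (Gross, 1975) give, in turn,
$$
\int f\log\frac{h_\pi}{\bar h_\pi}\,d\gamma\le\int f\log f\,d\gamma\le\frac12\int f\,|\nabla\log f|^2\,d\gamma . \tag{12}
$$
For $j\in\{t,t+1\}$, the vector $W_j$ enters only $Z_{j-1}$ and $Z_j$, because $t\ge2$. The chain rule therefore gives
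$$
\nabla_{W_j}\log f=\tfrac12\,\mathbb E\big(N_{j-1}u_{j-1}+N_ju_j\mid\Lambda,W,\Pi_s\big),
$$
where a term with index $\ell+1$ is omitted. By (11), (12) and Jensen's inequality,
$$
\mathcal I_s(t)\le\max_{j\le\ell,\ |j-t|\le1}\mathbb E|N_ju_j|^2 .
$$
Substituting (10) completes the proof. $\blacksquare$

### E.3 The last direction

By Lemma 7 and induction on $s$,
$$
1+\mathcal I_s(t)\le(1+Ck/m)^s\qquad\text{for }s+1\le t\le\ell .
$$
Recall that $m\ge d/(4T)$. With a sufficiently large constant, the hypothesis of Theorem 3 thus gives $1+I(u_\ell;\Pi)\le m/16$.

Let $\bar u=\mathbb E(u_\ell\mid\Pi)$. Lemma 6 with $V=\bar u^\top$ yields
$$
\mathbb E|\bar u|^2=\mathbb E(\bar u^\top u_\ell)\le\{\mathbb E(\bar u^\top u_\ell)^2\}^{1/2}\le\tfrac12 .
$$
Every estimator of $u_\ell$ therefore has Bayes risk at least $1-\mathbb E|\bar u|^2\ge1/2$. Since $c_\ell$ is nonrandom, (9) gives
$$
\mathcal R_T\ge c_\ell^2/2\ge\sigma^2\,64^{-T}/32 .\qquad\blacksquare
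$$
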